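\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\setminus s}
\newcommand{\supp}{\operatorname{supp}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Error Bounds for Pairwise Graphical Models
with Nonlinear Sufficient Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the error bounds of Yuan, Li and Zhang for two
$\ell_1$-penalized likelihood estimators of a pairwise exponential
family graphical model, one joint and one node-conditional. We derive
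both from a Chernoff bound and one comparison of objective values,
between the estimator and a point on its way to the true parameter.
The comparison gives the cone condition and the error bound together.
It requires no subgradients, no Bregman divergence and no localization
lemma. The theorems are obtained under their original hypotheses, with
constants at least as good as those stated. This includes a factor of
two that the original argument does not deliver.
\end{abstract}

\section{Introduction}

An undirected graphical model (UGM) records the conditional
independences of a random vector $X=(X_1,\dots,X_p)$ in a graph.
Gaussian and Ising models couple adjacent variables through the product
$X_sX_t$. \citet{YLZ} allow a general function $\phi(X_s,X_t)$ in its
place, and estimate the edge weights $\theta^*$ from $n$ samples by
$\ell_1$-penalized maximum likelihood. Their main theorem states that,
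with probability at least $1-2p^{-1}$,
\begin{equation}\label{eq:original}
\|\hat\theta_n-\theta^*\|\le
1.5\,c_0\beta^{-1}\sigma\sqrt{6\|\theta^*\|_0\ln p/n}.
\end{equation}
Here $\sigma$ controls the tails of the sufficient statistics, $\beta$
is a curvature constant, and $c_0$ limits the penalty level. A
companion theorem treats estimation at one node.

\subsection{Motivation}

The probabilistic part of~\eqref{eq:original} is a Chernoff bound. The
rest concerns a minimizer $\hat\theta$ of
$F=\ell+\lambda\|\cdot\|_1$, where the convex loss $\ell$ is known to be
curved only in a cone of directions and only in a ball around
$\theta^*$. The optimality of $\hat\theta$ is customarily used in one
of two ways. The inequality $F(\hat\theta)\le F(\theta^*)$ is
elementary, but it loses a factor of two. The Karush--Kuhn--Tucker
(KKT) conditions lose nothing, but they describe the gradient at
$\hat\theta$, which may lie outside the ball, so a further argument has
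to carry the information inside.

\subsection{Our Contribution}

We compare $\hat\theta$ with a point $\theta$ of the segment from
$\theta^*$ to $\hat\theta$. A convex function lies above its tangent
plane, so
\begin{equation}\label{eq:minty}
0\ \ge\ F(\hat\theta)-F(\theta)\ \ge\
(\hat\theta-\theta)^\top\nabla\ell(\theta)
+\lambda\|\hat\theta\|_1-\lambda\|\theta\|_1 .
\end{equation}
For $\theta=\theta^*$, this is how standard proofs begin, and it shows
only that the error lies in the cone. Our observation is that the same
computation gives the whole theorem when $\theta$ is placed just beyond
the claimed error radius. That point is inside the ball by choice, so
nothing has to be transported or rescaled. For the node-conditional
estimator, we note that half of its score satisfies the same tail
condition as the joint score.

Two lemmas thus replace the seven of \citet{YLZ}. Their complete proofs
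take less than a page. They improve $1.5c_0$ in~\eqref{eq:original} to
$c_0+1$, and they close a gap in the original proof
(\S\ref{sect:example}).

\subsection{Related Work}

The analysis of \citet{YLZ}, whose model was extended to additive
sufficient statistics by \citet{YLZLL}, follows \citet{NRWY}. It shrinks
$\hat\theta$ into the ball and applies $F\le F(\theta^*)$ twice, once
for the cone and once with a Taylor expansion. It then shows that no
shrinking took place. \citet[Lemma~3.1 and Theorem~3.2]{Nishiyama}
gives a recent compact version. In our setting this scheme yields twice
the right side of~\eqref{eq:original}.

The closest work, and the shortest route we know to the stated
constant, starts from the KKT conditions. \citet[Lemma~1]{HZ} and
\citet[Lemma~3.1]{HSYYZ} derive from them a basic inequality for the
symmetrized Bregman divergence between $\hat\theta$ and $\theta^*$. A
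monotonicity property of that divergence then moves the inequality
along the segment to a point where curvature is available. This is also
the localized analysis of \citet{FLSZ}; see \citet[Lemma~A.4]{STLZ} for
its use with Gaussian graphical models. The inequality we reach
in~\eqref{eq:key} is essentially this transported basic inequality, and
bounds of the form of our Lemma~\ref{lemma:error} appear in
\citet[Theorem~1]{HZ}. We claim only a more direct derivation. It
removes both the KKT step and the transport step, and it never
differentiates the loss at $\hat\theta$. The last point is useful here,
since a log-partition function may be infinite and $\hat\theta$ is not
known beforehand to be interior to its domain.

The tools are classical. Expressing optimality through the gradient at
the comparison point, as in~\eqref{eq:minty}, is the easy half of the
device of \citet{Minty} for variational inequalities. Restricting a
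convex criterion to a segment in order to locate its minimizer is
familiar from \citet{HP} and \citet{vdG}.

\subsection{Notation and Outline}

\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm,
$\supp(\theta)$ for the set of nonzero coordinates of $\theta$, and
$\|\theta\|_0$ for its size. For an index set $S$ with complement
$\bar S$, the restriction of $u$ to $S$ is $u_S$. Throughout, $p\ge2$
and
\[
\mathcal C_S:=\{u:\|u_{\bar S}\|_1\le3\|u_S\|_1\},\qquad
\varepsilon_n:=\sigma\sqrt{6\ln p/n}.
\]

\noindent\textbf{Outline.} We recall the model in \S\ref{sect:model} and
the estimators in \S\ref{sect:estimation}. The theorems are proved in
\S\ref{sect:analysis}, the constant is examined in
\S\ref{sect:example}, and \S\ref{sect:conclusion} concludes.
Appendix~\ref{app} proves the two lemmas.

\section{Pairwise UGMs with General Sufficient Statistics}
\label{sect:model}

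For $s<t$ put $\phi_{st}(X)=\phi_{ts}(X):=\phi(X_s,X_t)$ and
$\theta_{ts}:=\theta_{st}$. The model of \citet{YLZ} has density
\begin{equation}\label{eq:model}
\mathbb P(X;\theta)=\exp\Big\{\sum_s f(X_s)
+\sum_{s<t}\theta_{st}\phi_{st}(X)-A(\theta)\Big\}
\end{equation}
on $\mathcal X^p$, where $f$ and $\phi$ are known and $A(\theta)$
normalizes. The edges of the graph are the pairs with
$\theta_{st}\neq0$.

We use the textbook properties of a log-partition function
\citep[Chapters~1 and~2]{Brown}. It is convex and lower semicontinuous,
with values in $(-\infty,\infty]$. In the interior of the set where it
is finite, it is smooth and its gradient is the mean of the sufficient
statistic.

\section{Parameter Estimation}\label{sect:estimation}

Let $X^{(1)},\dots,X^{(n)}$ be independent draws from~\eqref{eq:model}
with parameter $\theta^*$, under which all expectations are taken. As
in \citet{YLZ}, the penalty level $\lambda_n$ is always positive. We
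omit terms of the likelihoods that do not involve the parameter.

\subsection{Joint Parameter Estimation}

The joint estimator is any
\[
\hat\theta_n\in\argmin_\theta\{L(\theta)+\lambda_n\|\theta\|_1\},
\qquad
L(\theta):=A(\theta)-\frac1n\sum_{i=1}^n\sum_{s<t}
\theta_{st}\phi_{st}(X^{(i)}).
\]
The loss $L$ is convex. Let $Z_{st}:=\phi_{st}(X)-\E\phi_{st}(X)$, and
let a superscript $(i)$ denote evaluation at $X^{(i)}$. If $L$ is finite
near $\theta^*$, then
\begin{equation}\label{eq:score}
\nabla L(\theta^*)=-\frac1n\sum_{i=1}^n Z^{(i)}.
\end{equation}

\subsection{Node-wise Parameter Estimation}

Fix a node $s$ and let $\theta_s=(\theta_{st})_{t\ne s}$. Given the other
variables $X_{\s}$, the variable $X_s$ follows an exponential family
with log-partition function
\[
D(X_{\s};\theta_s):=\log\int_{\mathcal X}\exp\Big\{f(X_s)
+\sum_{t\ne s}\theta_{st}\phi_{st}(X)\Big\}\,dX_s .
\]
The node-conditional estimator $\hat\theta^n_s$ is any minimizer of
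$\tilde L(\theta_s)+\lambda_n\|\theta_s\|_1$, where
\[
\tilde L(\theta_s):=\frac1n\sum_{i=1}^n\Big\{D(X^{(i)}_{\s};\theta_s)
-\sum_{t\ne s}\theta_{st}\phi_{st}(X^{(i)})\Big\}.
\]
This loss is also convex. If it is finite near $\theta^*_s$, then
\begin{equation}\label{eq:score_node}
\nabla\tilde L(\theta_s^*)=-\frac2n\sum_{i=1}^n W^{(i)},\qquad
W_t:=\tfrac12\big(Z_{st}-\E[Z_{st}\mid X_{\s}]\big),\quad t\neq s.
\end{equation}

\section{Statistical Analysis}\label{sect:analysis}

The three assumptions below are those of \citet{YLZ}, with the same
numbering. The lemmas are stated so that they serve both estimators.

\subsection{Analysis of the Joint Estimator}

We begin with the size of the score,
$\gamma_n:=\|\nabla L(\theta^*)\|_\infty$.

\begin{assumption}\label{as:tail}
There are $\sigma,\zeta>0$ such that
$\E e^{\eta Z_{st}}\le e^{\sigma^2\eta^2/2}$ for every pair $(s,t)$ and
every $|\eta|\le\zeta$.
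\end{assumption}

\begin{lemma}\label{lemma:tail}
Let $Y^{(1)},\dots,Y^{(n)}$ be independent copies of a random vector
$Y\in\R^m$ with $\E e^{\eta Y_j}\le e^{\sigma^2\eta^2/2}$ for all $j$ and
$|\eta|\le\zeta$. If $n>6\ln p/(\sigma^2\zeta^2)$, then
$\|\frac1n\sum_iY^{(i)}\|_\infty\le\varepsilon_n$ with probability at
least $1-2mp^{-3}$.
\end{lemma}

This is the usual Chernoff bound, proved in Appendix~\ref{app:tail}.
Next, say that a convex function $\ell:\R^m\to(-\infty,\infty]$ is
\emph{$(r,\beta)$-curved at $\theta^*$}, where $r,\beta>0$, if it is
finite and twice differentiable on the ball $\|\theta-\theta^*\|<r$ and
satisfies there
\[
u^\top\nabla^2\ell(\theta)\,u\ge\beta\|u\|^2
\qquad\text{for all }u\in\mathcal C_S,\quad S=\supp(\theta^*).
\]

\begin{assumption}\label{as:curv}
The loss $L$ is $(r,\beta)$-curved at $\theta^*$.
\end{assumption}

\begin{lemma}\label{lemma:error}
Let $\ell$ be convex and $(r,\beta)$-curved at $\theta^*$, and put
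$\gamma:=\|\nabla\ell(\theta^*)\|_\infty$. Suppose that $\lambda>0$,
$\lambda\ge2\gamma$, and
\[
R:=(\lambda+\gamma)\beta^{-1}\sqrt{\|\theta^*\|_0}<r .
\]
Then every minimizer $\hat\theta$ of $F=\ell+\lambda\|\cdot\|_1$
satisfies $\|\hat\theta-\theta^*\|\le R$.
\end{lemma}

The proof, in Appendix~\ref{app:error}, is the
comparison~\eqref{eq:minty}. The main theorem now follows.

\begin{theorem}\label{thm:joint}
Let Assumptions~\ref{as:tail} and~\ref{as:curv} hold, let $c_0\ge2$, and
suppose that
\[
n>\max\Big(\frac{6\ln p}{\sigma^2\zeta^2},\
6(c_0+1)^2r^{-2}\beta^{-2}\sigma^2\|\theta^*\|_0\ln p\Big).
\]
With probability at least $1-p^{-1}$, we have
$\gamma_n\le\varepsilon_n$ and, simultaneously for all
$\lambda_n\in[2\gamma_n,c_0\varepsilon_n]$,
\[
\|\hat\theta_n-\theta^*\|\le
(c_0+1)\beta^{-1}\sigma\sqrt{6\|\theta^*\|_0\ln p/n}.
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:score} and Lemma~\ref{lemma:tail} with $Y=Z$ and
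$m=p(p-1)/2$, the event $\gamma_n\le\varepsilon_n$ has probability at
least $1-p^{-1}$. On it,
\[
(\lambda_n+\gamma_n)\beta^{-1}\sqrt{\|\theta^*\|_0}\le
(c_0+1)\beta^{-1}\varepsilon_n\sqrt{\|\theta^*\|_0}<r,
\]
the last step being the second condition on $n$. Apply
Lemma~\ref{lemma:error} to $L$.
\end{proof}

\begin{remark}[The original statement]
Theorem~1 of \citet{YLZ} asserts~\eqref{eq:original} for
$\lambda_n\in[2\gamma_n,c_0\gamma_n]$, with $13.5c_0^2$ in place of
$6(c_0+1)^2$ in the condition on $n$. Theorem~\ref{thm:joint} contains
it. Indeed, $c_0\gamma_n\le c_0\varepsilon_n$ on our event, and
$c_0\ge2$ gives $c_0+1\le1.5c_0$ and $6(c_0+1)^2\le13.5c_0^2$. If the
parameters are indexed by ordered pairs, the same proof with $m\le p^2$
gives the original probability $1-2p^{-1}$.
\end{remark}

\begin{remark}[Existence]
For both likelihoods, a minimizer exists under the hypotheses of
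Lemma~\ref{lemma:error}. The objective is lower semicontinuous, and it
is at least
$\ell(\theta^*)-\gamma\|\theta-\theta^*\|_1+\lambda\|\theta\|_1$, which
tends to infinity with $\|\theta\|$. Uniqueness is never used.
\end{remark}

\subsection{Analysis of the Node-Conditional Estimator}

Put $\tilde\gamma_n:=\|\nabla\tilde L(\theta^*_s)\|_\infty$.

\begin{assumption}\label{as:curv_node}
For each node $s$, the loss $\tilde L$ is
$(\tilde r,\tilde\beta)$-curved at $\theta^*_s$.
\end{assumption}

Unlike Assumption~\ref{as:curv}, this is a condition on the sample. If
it holds only on some event, the conclusions below hold on the
intersection with that event.

\begin{theorem}\label{thm:node}
Let Assumptions~\ref{as:tail} and~\ref{as:curv_node} hold, let
$\tilde c_0\ge2$, and suppose that
\[
n>\max\Big(\frac{6\ln p}{\sigma^2\zeta^2},\
24(\tilde c_0+1)^2\tilde r^{-2}\tilde\beta^{-2}\sigma^2
\|\theta_s^*\|_0\ln p\Big).
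\]
With probability at least $1-2p^{-2}$, we have
$\tilde\gamma_n\le2\varepsilon_n$ and, simultaneously for all
$\lambda_n\in[2\tilde\gamma_n,2\tilde c_0\varepsilon_n]$,
\[
\|\hat\theta^n_s-\theta^*_s\|\le
2(\tilde c_0+1)\tilde\beta^{-1}\sigma\sqrt{6\|\theta_s^*\|_0\ln p/n}.
\]
\end{theorem}

\begin{proof}
For $|\eta|\le\zeta$, convexity of the exponential and the conditional
Jensen inequality give
\[
\E e^{\eta W_t}
\le\tfrac12\E e^{\eta Z_{st}}+\tfrac12\E e^{-\eta\E[Z_{st}\mid X_{\s}]}
\le\tfrac12\E e^{\eta Z_{st}}+\tfrac12\E e^{-\eta Z_{st}}
\le e^{\sigma^2\eta^2/2}.
\]
By~\eqref{eq:score_node} and Lemma~\ref{lemma:tail} with $Y=W$ and
$m=p-1$, the event $\tilde\gamma_n\le2\varepsilon_n$ has probability at
least $1-2p^{-2}$. On it,
\[
(\lambda_n+\tilde\gamma_n)\tilde\beta^{-1}\sqrt{\|\theta_s^*\|_0}\le
2(\tilde c_0+1)\tilde\beta^{-1}\varepsilon_n\sqrt{\|\theta_s^*\|_0}
<\tilde r .
\]
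Apply Lemma~\ref{lemma:error} to $\tilde L$.
\end{proof}

\begin{remark}[The original statement]
Theorem~2 of \citet{YLZ} takes
$\lambda_n\in[2\tilde\gamma_n,\tilde c_0\tilde\gamma_n]$, a subinterval
of ours on our event. Its sample size constant is
$54\tilde c_0^2\ge24(\tilde c_0+1)^2$, its error constant is
$3\tilde c_0\ge2(\tilde c_0+1)$, and its probability is $1-4p^{-2}$. It
is therefore contained in Theorem~\ref{thm:node}.
\end{remark}

Both theorems allow a nonrandom penalty level, so one level can serve
all nodes.

\begin{corollary}
Let Assumptions~\ref{as:tail} and~\ref{as:curv_node} hold, let
$d=\max_s\|\theta_s^*\|_0$, and take $\lambda_n=4\varepsilon_n$. If
$n>\max(6\sigma^{-2}\zeta^{-2},\,
216\,\tilde r^{-2}\tilde\beta^{-2}\sigma^2d)\ln p$, then with
probability at least $1-2p^{-1}$,
\[
\max_s\|\hat\theta_s^n-\theta_s^*\|\le
6\tilde\beta^{-1}\sigma\sqrt{6d\ln p/n}.
\]
\end{corollary}

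\begin{proof}
Use Theorem~\ref{thm:node} with $\tilde c_0=2$ and add the $p$ failure
probabilities.
\end{proof}

\section{An Example}\label{sect:example}

A quadratic loss shows that Lemma~\ref{lemma:error} is sharp, and that
moving the comparison point away from $\theta^*$ matters. Let
$\lambda\ge2\gamma>0$, let $\theta^*_j\ge2(\lambda+\gamma)/\beta$ on a
nonempty support $S$, and let
\[
\ell(\theta)=\frac\beta2\|\theta-\theta^*\|^2
+\gamma\sum_{j\in S}(\theta_j-\theta_j^*).
\]
This loss is $(r,\beta)$-curved for every $r$. The minimizer of $F$
lowers each coordinate in $S$ by $(\lambda+\gamma)/\beta$ and leaves the
others at zero, so its error is exactly $R$. Along the unit vector $u$
pointing from $\theta^*$ to the minimizer,
\[
F(\theta^*+\tau u)-F(\theta^*)=\tfrac12\beta\tau(\tau-2R),
\qquad 0\le\tau\le2R .
\]
Hence $F\le F(\theta^*)$ holds out to distance $2R$, and that inequality
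alone cannot give a smaller radius.

This is the only consequence of optimality used in Appendix~A.3 of
\citet{YLZ}. The radius $1.5\lambda\beta^{-1}\sqrt{\|\theta^*\|_0}$
obtained there is smaller than $2R$. It arises because the Taylor
coefficient $\beta/2$ is replaced by $\beta$ in the final chain of
inequalities. Restoring the coefficient doubles the error bound and
quadruples the second sample size requirement. Theorems~\ref{thm:joint}
and~\ref{thm:node} show that the two original theorems are nevertheless
true as stated.

\section{Conclusion}\label{sect:conclusion}

We have proved the joint and node-conditional error bounds of
\citet{YLZ} from one tail estimate and one comparison of objective
values. Placing the comparison point between the true parameter and the
estimator turns the usual proof of the cone condition into a proof of
the error bound, with the sharp deterministic constant.

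\appendix
\section{Proofs of Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lemma:tail}}\label{app:tail}

\begin{proof}
The condition on $n$ says that $\eta:=\varepsilon_n/\sigma^2<\zeta$. For
each $j$ and each sign, Markov's inequality and independence give
\[
\mathbb P\Big(\pm\sum_{i=1}^nY^{(i)}_j>n\varepsilon_n\Big)
\le e^{-n\eta\varepsilon_n+n\sigma^2\eta^2/2}
=e^{-n\varepsilon_n^2/(2\sigma^2)}=p^{-3}.
\]
Add these $2m$ probabilities.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:error}}\label{app:error}

\begin{proof}
Suppose that $\hat\theta=\theta^*+\rho u$ with $\|u\|=1$ and $\rho>R$.
Choose $\tau$ with $R<\tau<\min(\rho,r)$ and put
$\theta=\theta^*+\tau u$. The difference $|\hat\theta_j|-|\theta_j|$
equals $(\rho-\tau)|u_j|$ for $j\notin S$, since $\theta^*_j=0$, and is
at least $-(\rho-\tau)|u_j|$ for $j\in S$. As $\ell$ lies above its
tangent plane at $\theta$,
\begin{equation}\label{eq:key}
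\begin{aligned}
0\ \ge\ \frac{F(\hat\theta)-F(\theta)}{\rho-\tau}
&\ \ge\ u^\top\nabla\ell(\theta)
+\lambda\|u_{\bar S}\|_1-\lambda\|u_S\|_1\\
&\ \ge\ \tau\,u^\top\nabla^2\ell(\xi)\,u
+(\lambda-\gamma)\|u_{\bar S}\|_1-(\lambda+\gamma)\|u_S\|_1
\end{aligned}
\end{equation}
for some $\xi$ between $\theta^*$ and $\theta$. The last step is the mean
value theorem for $u^\top\nabla\ell$, together with
$u^\top\nabla\ell(\theta^*)\ge-\gamma\|u\|_1$.

The Hessian term is nonnegative by convexity, and
$0<\lambda+\gamma\le3(\lambda-\gamma)$, so~\eqref{eq:key} forces
$u\in\mathcal C_S$. But then the Hessian term is at least
\[
\tau\beta>R\beta=(\lambda+\gamma)\sqrt{|S|}\ge(\lambda+\gamma)\|u_S\|_1,
\]
and the last line of~\eqref{eq:key} is positive. This is a
contradiction.
\end{proof}

\end{document}
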